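# Computing a substitute for the Neumann matrices: an algebraic preconditioner with controlled sparse and dense coarse spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral coarse spaces for a symmetric positive definite system $Ax=b$ are built from a *splitting*, that is, one positive semi-definite matrix per subdomain. The Neumann matrices form a good splitting but cannot be read off $A$. The algebraic splitting of Spillane (2021) requires a second, dense, coarse space, which can be far larger than necessary.

Here a randomized iteration computes a splitting from $A$, the subdomains and rough bounds for the spectrum of $A$. The result is compared with every splitting that needs at most $\ell$ coarse vectors in each subdomain, dense vectors included, where $\ell$ is set by the user. If one of these needs $k$ local and $r$ dense vectors, then in expectation the computed splitting needs at most $\alpha\nu$ local and $\alpha\nu/c$ dense vectors, with $\nu=\max(1,k+3cr)$. The numbers $\alpha>1$ and $c\ge1$ are free, and the condition number bound grows by a factor that depends only on $\alpha$. In particular, if unknown Neumann matrices meet the limit $\ell$, a large $c$ removes the dense space with high probability. The number of auxiliary linear systems solved by the iteration is $\ell$ times a polylogarithmic factor. The results are theoretical and assume exact arithmetic.

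## 1 Introduction

The problem under consideration is the linear system $Ax_*=b$, where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (spd). Given $N$ subdomains with restriction matrices $R^s$, the GenEO coarse space [3, 4] guarantees fast convergence of the two-level Schwarz method. Its construction requires symmetric positive semi-definite (spsd) matrices $S^s$ that satisfy, after scaling,
$$\sum_{s=1}^N R^{s\top}S^sR^s\le A. \tag{1}$$
The Neumann matrices of a finite element problem have this property, but they are lost once $A$ is assembled.

Spillane [1] (see also [2]) obtained a guaranteed bound from $A$ alone. The entries of $A$ are shared among the subdomains and the positive parts $A_+^s$ of the resulting matrices are kept. They assemble into $A_+=A+A_-$, with $A_-$ spsd of rank $n_-$. GenEO with threshold $\tau$ is applied to $A_+$, and a Woodbury term accounts for $A_-$. The main theorem of [1] places the preconditioned spectrum in $[((1+2\mathcal N_+)\tau)^{-1},\mathcal N_++1]$, where $\mathcal N_+$ is a coloring constant. The Woodbury term is a dense second coarse space whose setup takes $n_-$ global solves. Two goals are left open in [1]: to make this part sparse, and to come close to the efficiency of GenEO with Neumann matrices.

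Other algebraic methods have a single sparse coarse space. The bound in [6], which builds on [5], contains a constant that in general is only bounded by $N$. The guarantees in [7] and [8] concern diagonally dominant matrices and two-dimensional diffusion, respectively. The coarse space in [9] applies to any spd matrix and, before truncation, has at least one vector per subdomain boundary unknown. The recent method [10] takes as input a local factorization $A=G^\top G$, which is equivalent to an exact spsd splitting [11]. To the author's knowledge, none of the methods that use only $A$ bounds the size of its coarse space, for general $A$, in terms of that of GenEO.

In this article, the fixed splitting of [1] is replaced by a computed one. The user chooses a threshold $\tau$, a limit $\ell$, a price $c\ge1$ for dense vectors, and $\alpha,\beta>1$ with $\alpha^{-1/2}+\beta^{-1/2}<1$. Bounds for the spectrum of $A$ are also needed. Their ratio $\kappa$ enters the cost only through $\log\kappa$. The following is proved.

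- For every spd matrix, the preconditioned spectrum lies in $[((\mathcal N+1)\beta\tau)^{-1},\mathcal N+1]$, where $\mathcal N$ is the coloring constant of $A$.
- Suppose that some splitting needs $r$ dense vectors and $k$ local ones at threshold $\tau$, with at most $\ell-r$ local ones per subdomain. Let $\nu=\max(1,k+3cr)$. Then the new preconditioner uses, in expectation, at most $\alpha\nu$ vectors supported in a single subdomain and $\alpha\nu/c$ dense vectors. The splitting used for comparison need not be known.
- The splitting is computed with $O(\ell\log^2(2nc)\log(2\kappa))$ auxiliary solves, whose iteration counts are also bounded. If dense vectors remain, they require one additional global eigenproblem.

When Neumann matrices exist and GenEO selects at most $\ell$ vectors per subdomain, both goals of [1] are thus met in a probabilistic sense, up to the factors $\alpha$ and $\beta$ and with a more expensive setup than GenEO.

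Several ingredients are borrowed. Building coarse spaces from random low-energy vectors is the principle of adaptive and bootstrap multigrid [12, 13]. The update rule is a damped, randomized relative of the log-det heuristic for rank minimization [14]. Continuation in a shift is used in [15] and in [16], where near-optimal preconditioners are sought among combinations of given matrices. Trace potentials are standard for positive semidefinite programs [17], and Lemma 4 adapts the analysis of the randomized range finder [18].

Section 2 contains the construction and the proofs. Section 3 gives matrices on which the method of [1], and every robust rule that selects subdomain vectors from nearby entries of $A$, need arbitrarily many times more coarse vectors than the new method. Section 4 discusses limitations.

## 2 Construction of the preconditioner and theory

The argument proceeds as follows. Subsection 2.1 defines splittings and their two coarse spaces, and Subsection 2.2 gives the spectral bound that any splitting provides. The iteration is defined in Subsection 2.3 and analyzed in Subsection 2.4. The main theorem is in Subsection 2.5.

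Throughout, $X\le Y$ means that $Y-X$ is spsd, $\|x\|_X^2=x^\top Xx$, and $|x|$ is the Euclidean norm.

### 2.1 Subdomains and splittings

**Definition 1.** Let $\Omega^1,\dots,\Omega^N$ be nonempty sets with union $\{1,\dots,n\}$, and let $R^s\in\mathbb R^{n^s\times n}$ be the restriction to $\Omega^s$. Let $D^s$ be spd diagonal matrices with $\sum_sR^{s\top}D^sR^s=I$. Set
$$A^s:=R^sAR^{s\top},\qquad M^s:=D^sA^sD^s.$$
Let $\mathcal N$ be the number of colors in a coloring for which distinct subdomains $s,s'$ of the same color satisfy $R^sAR^{s'\top}=0$.

No overlap is required. Note that $D^s\le I$. Subdomains of the same color are disjoint, so the coloring is also valid for $A+\sigma I$. In comparisons with [1], $D^s$ holds the inverse multiplicities, as it does there.

**Definition 2.** A *splitting* is a family $\mathcal S=(S^s)$ of spsd matrices $S^s\in\mathbb R^{n^s\times n^s}$. Its assembled matrix is $S:=\sum_sR^{s\top}S^sR^s$.

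For $t\ge1$, let $k^s(\mathcal S,t)$ be the number of eigenvalues $\lambda<1/t$ of
$$S^sz=\lambda M^sz, \tag{2}$$
and let $k(\mathcal S,t):=\sum_sk^s(\mathcal S,t)$. The *sparse coarse space* $V^0(\mathcal S,t)$ is spanned by the corresponding vectors $R^{s\top}D^sz$.

The *dense coarse space* $W(\mathcal S)$ is spanned by the eigenvectors of $Sy=\lambda Ay$ with $\lambda>1$. Its dimension $r(\mathcal S)$ is the *defect* of $\mathcal S$.

The space $V^0$ is the usual GenEO space. Three kinds of splittings serve for comparison.

(a) Condition (1) means that $r(\mathcal S)=0$. This covers the scaled Neumann matrices.

(b) The family $(A_+^s)$ of [1] has defect $n_-$, and $W=\operatorname{range}(A_+^{-1}A_-)$ is the second coarse space of [1]. Since $A^s\le R^sA_+R^{s\top}$, the number $k^s$ is at most the number of eigenvectors that [1] selects in $\Omega^s$ at the same threshold.

(c) Let $V^s\subset\mathbb R^{n^s}$ be any subspaces such that
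$$\sum_s\min_{v\in V^s}\|D^sR^sx-v\|_{A^s}^2\le\tau\|x\|_A^2\quad\text{for all }x.$$
Define $S^s$ by $\|z\|_{S^s}^2=\tau^{-1}\min_{v\in V^s}\|D^sz-v\|^2_{A^s}$. Every eigenvalue of (2) is then $0$ or $1/\tau$. This splitting has defect zero and $k^s(\mathcal S,\tau)=\dim V^s$.

### 2.2 Two-level preconditioner associated with a splitting

For a subspace $V\subset\mathbb R^n$ with a basis in the rows of $R^0$, let
$$H(V):=\sum_sR^{s\top}(A^s)^{-1}R^s+R^{0\top}(R^0AR^{0\top})^{-1}R^0 .$$
It is classical [19, Chapter 2] that $\lambda_{\max}(H(V)A)\le\mathcal N+1$, that $\|\sum_sR^{s\top}x^s\|_A^2\le\mathcal N\sum_s\|x^s\|_{A^s}^2$, and that
$$\|x\|^2_{H(V)^{-1}}=\min\Big\{\|v\|_A^2+\sum_s\|x^s\|_{A^s}^2;\ v\in V,\ x=v+\sum_sR^{s\top}x^s\Big\}. \tag{3}$$
The next result is the GenEO argument [3, 4], with a defect allowed as in [1, 2].

**Theorem 1.** Let $\mathcal S$ be a splitting, $t\ge1$, $V^0=V^0(\mathcal S,t)$ and $W=W(\mathcal S)$. Then
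$$H(V^0)^{-1}\le2A+(2\mathcal N+1)\,t\,S \tag{4}$$
and
$$\lambda\big(H(V^0+W)A\big)\in\big[((\mathcal N+1)t)^{-1},\ \mathcal N+1\big]. \tag{5}$$

*Proof.* Let $\Pi^s$ be the $M^s$-orthogonal projection onto the eigenvectors selected in (2). Given $y\in\mathbb R^n$, set $e^s=D^s(I-\Pi^s)R^sy$ and $e=\sum_sR^{s\top}e^s$. Then $v:=y-e\in V^0$ and
$$\sum_s\|e^s\|_{A^s}^2\le t\|y\|_S^2,\qquad\|e\|_A^2\le\mathcal Nt\|y\|_S^2 .$$
Inserting $y=v+e$ into (3) gives (4).

Now let $P$ be the $A$-orthogonal projection onto $V^0+W$, and take $y=(I-P)x$. Since $y$ is $A$-orthogonal to $W$, it satisfies $\|y\|_S\le\|y\|_A$. Since it is $A$-orthogonal to $v$,
$$\|v\|_A^2=\|e\|_A^2-\|y\|_A^2\le(\mathcal Nt-1)\|y\|_A^2 .$$
The Cauchy–Schwarz inequality gives $\|Px+v\|_A^2\le\mathcal Nt\,(\|Px\|_A^2+\|y\|_A^2)=\mathcal Nt\|x\|_A^2$. Inserting $x=(Px+v)+e$ into (3) proves the lower bound in (5). ∎

Every splitting thus gives the same spectral bound. The difficulty is to find one for which $k$ and $r$ are small.

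### 2.3 Definition of the computed splitting and related operators

**Definition 3.** The input consists of $A$, the subdomains, and:

- real numbers $\tau\ge1$ and $c\ge1$, and an integer $\ell\ge1$;
- real numbers $\alpha,\beta>1$ with $\alpha^{-1/2}+\beta^{-1/2}<1$;
- positive numbers such that $a_{\min}I\le A\le a_{\max}I$, with $\kappa:=a_{\max}/a_{\min}$.

The *reference size* is
$$\nu:=\min\Big\{\max\big(1,\ k(\mathcal T,\tau)+3c\,r(\mathcal T)\big);\ \mathcal T\text{ a splitting with }r(\mathcal T)+\max_sk^s(\mathcal T,\tau)\le\ell\Big\},$$
with $\nu=\infty$ if there is no such splitting.

The value of $\nu$ is not used by the algorithm. Any $\alpha>1$ is possible if $\beta$ is large enough, and $\alpha=\beta=4.1$ is another valid choice.

Some constants are derived from the input. Choose $\varepsilon\in(0,1/2]$, depending only on $\alpha$ and $\beta$, so that $\omega:=1+\varepsilon$ and $\theta:=\omega\beta^{-1/2}$ satisfy
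$$\omega^4\theta<1,\qquad\frac{\omega^8}{(1-\theta)(1-\omega^4\theta)}\le\alpha. \tag{6}$$
This is possible because the fraction tends to $(1-\beta^{-1/2})^{-2}<\alpha$ as $\varepsilon\to0$. Let $q\ge3$ be the smallest integer such that
$$\xi:=e^{-(q-1)\varepsilon^2/9}\le\frac{\varepsilon}{2nc},$$
and set
$$p:=2q,\quad K:=\frac\tau\theta,\quad m:=\Big\lceil\frac{(\ell+1)\omega}\varepsilon\Big\rceil,\quad\gamma:=\omega^{1/p},\quad\delta:=\frac{\gamma-1}{\sqrt c},\quad\sigma_j:=\frac{a_{\max}}{\varepsilon\gamma^j}.$$
Let $J_0$ be the first $j$ with $\sigma_j\le\varepsilon a_{\min}$, and let $J:=\lceil J_0\omega/\varepsilon\rceil$. Then
$$\frac m{m-\ell-1}\le\omega,\qquad\frac J{J-J_0}\le\omega,\qquad p\le J=O(p\log(2\kappa)),\qquad p=O(\log(2nc)). \tag{7}$$
All constants hidden in $O(\cdot)$ depend only on $\alpha$ and $\beta$. Finally, define the polynomials $h$ and $\chi$ and the function $w$ by
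$$h(b):=\sum_{i=q}^{2q-1}\binom{2q-1}ib^i(1-b)^{2q-1-i},\qquad\chi(b):=\frac{h(b)}b,\qquad w(\lambda):=h\Big(\frac\lambda{1+\lambda}\Big)^2.$$

**Definition 4.** Start from $C_0^s=0$. Given the matrices $C_j^s$, let
$$A_j:=A+\sigma_jI,\qquad M_j^s:=M^s+\sigma_j(D^s)^2,\qquad S_j^s:=\big(K(M_j^s)^{-1}+C_j^s\big)^{-1},$$
let $S_j:=\sum_sR^{s\top}S_j^sR^s$, and let $A_j^+:=A_j+S_j$. For $j=0,\dots,J-1$, round $j$ has three steps.

1. Draw independent centered Gaussian vectors $f_i^s$ with covariance $S_j^s$, and set $f_i=\sum_sR^{s\top}f_i^s$ for $i=1,\dots,m$.
2. Compute vectors $\tilde x_i$ with $\|\tilde x_i-x_i\|_{S_j}\le\delta$, where
$$x_i:=\chi\big((A_j^+)^{-1}S_j\big)(A_j^+)^{-1}f_i .$$
3. In each subdomain, set
$$C_{j+1}^s:=\Big(1-\frac1p\Big)C_j^s+\frac c{pm}\sum_{i=1}^m(R^s\tilde x_i)(R^s\tilde x_i)^\top.$$

Draw $j_*$ uniformly from $\{J_0,\dots,J-1\}$, independently of the rest. The *computed splitting* is $\mathcal S_*:=(\omega^{-2}S_{j_*}^s)$.

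Informally, step 2 isolates the directions in which $S_j$ exceeds $A_j$. Step 3 lowers the local matrices in those directions and slowly forgets earlier corrections.

### 2.4 Analysis of the iteration

The matrices $S_j$ are spd. Let $B_j:=S_j^{1/2}A_j^{-1}S_j^{1/2}$, which has the same eigenvalues as $A_j^{-1}S_j$, and let $\psi(\lambda):=p\int_0^\lambda w(t)\,dt/t$. The analysis uses two smoothed eigenvalue counts,
$$\Phi_j:=\operatorname{tr}w(B_j),\qquad\Delta_j:=\sum_s\operatorname{tr}(S_j^sC_j^s),$$
and two potentials,
$$\Psi_j:=\operatorname{tr}\psi(B_j),\qquad\Lambda_j:=\sum_s\log\det\big(I+K^{-1}M_j^sC_j^s\big).$$
All four are nonnegative. The count $\Phi_j$ will control the dense space and $\Delta_j$ the sparse one. Since $S_j^s\le M_j^s/K\le\theta(a_{\max}+\sigma_j)D^s$, it also holds that
$$S_j\le\theta(a_{\max}+\sigma_j)I\le\kappa A_j. \tag{8}$$

**Lemma 1.** On $(0,\infty)$, $w$ is increasing with values in $(0,1)$, and $w(\lambda)/\lambda^p$ is nonincreasing. Moreover $w(\lambda)\le\xi\lambda$ for $\lambda\le1/\omega$, and $w(\lambda)\ge1/\omega$ for $\lambda\ge\omega$.

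*Proof.* The derivative $h'(b)$ is a positive multiple of $b^{q-1}(1-b)^{q-1}$, with $h(0)=0$ and $h(1)=1$. Hence $h$ increases on $[0,1]$ and $h(1-b)=1-h(b)$. Also $h(b)/b^q$ is a positive multiple of $\int_0^1t^{q-1}(1-bt)^{q-1}dt$, which is nonincreasing in $b$. With $b=\lambda/(1+\lambda)$,
$$w(\lambda)/\lambda^p=\big(h(b)/b^q\big)^2(1+\lambda)^{-p},$$
and the first sentence follows.

For $b\le1/2$, each product $b^i(1-b)^{2q-1-i}$ in $h$ is at most $b^q(1-b)^{q-1}$, and the binomial coefficients sum to $4^{q-1}$. So $h(b)\le b\,(4b(1-b))^{q-1}$. If $\lambda\le1/\omega$, then $4b(1-b)\le4\omega/(1+\omega)^2\le1-\varepsilon^2/9$, and therefore $w(\lambda)\le h(b)\le\xi b\le\xi\lambda$. If $\lambda\ge\omega$, symmetry gives $h(b)\ge1-\xi/2$, and so $w(\lambda)\ge1-\xi\ge1/\omega$. ∎

**Lemma 2.** For spd matrices $B$ and $Z$,
$$\operatorname{tr}\psi(B^{1/2}ZB^{1/2})\le\operatorname{tr}\psi(B)+\operatorname{tr}\big(w(B)(Z^p-I)\big).$$

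*Proof.* Two known inequalities are used.

- *Araki's inequality* [20]. If $p\ge1$, $\varphi$ is continuous and increasing on $[0,\infty)$, $\varphi(0)=0$ and $t\mapsto\varphi(e^t)$ is convex, then $\operatorname{tr}\varphi((B^{1/2}ZB^{1/2})^p)\le\operatorname{tr}\varphi(B^{p/2}Z^pB^{p/2})$.
- *Klein's inequality* [21]. If $\varphi$ is concave and differentiable on $(0,\infty)$ and $X,Y$ are spd, then $\operatorname{tr}\varphi(X)\le\operatorname{tr}\varphi(Y)+\operatorname{tr}(\varphi'(Y)(X-Y))$.

Let $\varphi(u)=\psi(u^{1/p})$. By Lemma 1, $\varphi'(u)=w(u^{1/p})/u$ is positive and nonincreasing, and the derivative $w(e^{t/p})$ of $\varphi(e^t)$ is increasing. Both inequalities therefore apply. The result follows with $X=B^{p/2}Z^pB^{p/2}$ and $Y=B^p$, since $\varphi'(Y)=w(B)B^{-p}$. ∎

Fix a round $j$, and let $\mathbb E_j$ denote expectation conditional on the earlier rounds. Because $S_j^{1/2}(A_j^+)^{-1}S_j^{1/2}=B_j(I+B_j)^{-1}$, the exact vectors of step 2 are
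$$x_i=Lg_i,\qquad L:=S_j^{-1/2}w(B_j)^{1/2},\qquad g_i:=S_j^{-1/2}f_i. \tag{9}$$
Conditionally on the earlier rounds, the $g_i$ are independent standard Gaussian vectors. In particular $\mathbb E_j\|x_i\|_{S_j}^2=\Phi_j$.

Consider the splitting built from these exact vectors alone,
$$\hat S^s:=\Big(K(M_j^s)^{-1}+\frac cm\sum_i(R^sx_i)(R^sx_i)^\top\Big)^{-1},$$
with assembled matrix $\hat S$. Set
$$U:=S_j^{-1/2}\hat SS_j^{-1/2},\qquad Z:=\Big(\big(1-\tfrac1p\big)I+\tfrac1pU^{-1}\Big)^{-1}.$$

**Lemma 3.** It holds that $S_{j+1}\le\gamma S_j^{1/2}ZS_j^{1/2}$, $\ Z^p\le U$ and $Z^p\le3I$.

*Proof.* For $u>0$, the number $1-\frac1p+\frac1{pu}$ is at least $u^{-1/p}$, by the inequality of arithmetic and geometric means. It is also at least $1-\frac1p$, and $(1-\frac1p)^{-p}\le3$ for $p\ge6$. As $Z$ is a function of $U$, the last two claims follow.

Let $E^s=K(M_j^s)^{-1}+(1-\frac1p)C_j^s$, so that $(S_j^s)^{-1}\le2E^s$. Write $y_i=R^sx_i$, $\tilde y_i=R^s\tilde x_i$ and $e_i=y_i-\tilde y_i$. From $\|e_i\|_{S_j^s}\le\delta$ it follows that $e_ie_i^\top\le2\delta^2E^s$. Young's inequality then gives
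$$y_iy_i^\top\le\gamma\,\tilde y_i\tilde y_i^\top+\frac2{\gamma-1}e_ie_i^\top\le\gamma\,\tilde y_i\tilde y_i^\top+\frac{4(\gamma-1)}cE^s .$$
Since $p\ge4$ and $M_{j+1}^s\le M_j^s$,
$$\big(1-\tfrac1p\big)(S_j^s)^{-1}+\tfrac1p(\hat S^s)^{-1}=E^s+\frac c{pm}\sum_iy_iy_i^\top\le\gamma\,(S_{j+1}^s)^{-1}. \tag{10}$$

For spd $X,Y$, the weighted harmonic mean $\big((1-\frac1p)X^{-1}+\frac1pY^{-1}\big)^{-1}$ has the quadratic form
$$x\mapsto\min\Big\{\big(1-\tfrac1p\big)\|y\|_X^2+\tfrac1p\|z\|_Y^2;\ \big(1-\tfrac1p\big)y+\tfrac1pz=x\Big\}.$$
Let $(y,z)$ be the minimizer for $(X,Y)=(S_j,\hat S)$, whose mean is $S_j^{1/2}ZS_j^{1/2}$. The pair $(R^sy,R^sz)$ is admissible for $R^sx$, so (10) gives
$$\|R^sx\|^2_{S_{j+1}^s}\le\gamma\Big(\big(1-\tfrac1p\big)\|R^sy\|_{S_j^s}^2+\tfrac1p\|R^sz\|_{\hat S^s}^2\Big).$$
Summing over $s$ proves the first claim. ∎

The next lemma is the only place where the unknown splitting is used.

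**Lemma 4.** Let $\mathcal T=(T^s)$ be a splitting, and write $r=r(\mathcal T)$, $k^s=k^s(\mathcal T,\tau)$ and $k=\sum_sk^s$. If $r+k^s\le\ell$ for all $s$, then
$$\mathbb E_j\operatorname{tr}\big(w(B_j)Z^p\big)\le3r+\omega\Big(\frac kc+\theta\operatorname{tr}\big(w(B_j)B_j^{-1}\big)\Big).$$

*Proof.* Let $T_j^s=T^s+\sigma_jD^s$. These matrices assemble into $T+\sigma_jI$. On the $A$-orthogonal complement $F$ of $W(\mathcal T)$, which has codimension $r$,
$$\sum_s\|R^sx\|_{T_j^s}^2\le\|x\|_{A_j}^2. \tag{11}$$
Let $F^s$ be spanned by the eigenvectors of $T^sz=\lambda M^sz$ with $\lambda\ge1/\tau$. It has codimension $k^s$. Because $(D^s)^2\le\tau D^s$,
$$\|z\|_{M_j^s}^2\le\tau\|z\|_{T_j^s}^2\quad\text{for }z\in F^s. \tag{12}$$

*The dense directions.* Let $\mathcal G=L^{-1}F$, and let the columns of $Q$ be an orthonormal basis of $\mathcal G$. Compute the trace of $w(B_j)^{1/2}Z^pw(B_j)^{1/2}$ in an orthonormal basis adapted to $\mathcal G^\perp\oplus\mathcal G$. Use $Z^p\le3I$ and $w\le1$ for the $r$ basis vectors in $\mathcal G^\perp$, and $Z^p\le U$ for the others. This gives
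$$\operatorname{tr}\big(w(B_j)Z^p\big)\le3r+\sum_s\operatorname{tr}\big(Q^\top L^{s\top}\hat S^sL^sQ\big),\qquad L^s:=R^sL. \tag{13}$$

*One subdomain.* Fix $s$. Let the columns of $Q_2$ be an orthonormal basis of $\{v\in\mathcal G;\ L^sv\in F^s\}$, and complete $Q_2$ to an $n\times n$ orthogonal matrix $[Q_1|Q_2]$. Then $Q_1$ has $\ell'\le r+k^s\le\ell$ columns. The space $\mathcal G$ has an orthonormal basis formed by the columns of $Q_2$ and by $k'\le\min(k^s,\ell')$ vectors in the range of $Q_1$.

These objects do not depend on $G=[g_1|\cdots|g_m]$. Hence $G_1=Q_1^\top G$ and $G_2=Q_2^\top G$ are independent standard Gaussian matrices. By the Woodbury identity,
$$\|L^sv\|_{\hat S^s}^2=\min_{a\in\mathbb R^m}\Big(\frac1K\|L^s(v-Ga)\|_{M_j^s}^2+\frac mc|a|^2\Big).$$
Let $\mu^s=\operatorname{tr}(Q_2^\top L^{s\top}M_j^sL^sQ_2)$. With $a=0$, the columns of $Q_2$ contribute at most $\mu^s/K$ in total to the $s$-th trace in (13).

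For each of the other $k'$ basis vectors $v$, take $a=G_1^\top(G_1G_1^\top)^{-1}Q_1^\top v$. Then $v-Ga=-Q_2G_2a$. The mean of an inverse Wishart matrix is $\mathbb E(G_1G_1^\top)^{-1}=I/(m-\ell'-1)$ (see [18]), and $a$ is independent of $G_2$. Therefore
$$\mathbb E_j|a|^2=\frac1{m-\ell'-1},\qquad\mathbb E_j\|L^sQ_2G_2a\|_{M_j^s}^2=\frac{\mu^s}{m-\ell'-1}.$$
By (7), the expectation of the $s$-th trace in (13) is at most
$$\frac{\mu^s}K+\frac{k'}{m-\ell'-1}\Big(\frac{\mu^s}K+\frac mc\Big)\le\omega\Big(\frac{\mu^s}K+\frac{k^s}c\Big).$$

*Summation.* By (12), and because the range of $Q_2$ lies in $\mathcal G$, $\mu^s\le\tau\operatorname{tr}(Q^\top L^{s\top}T_j^sL^sQ)$. By (11),
$$\sum_s\mu^s\le\tau\operatorname{tr}(Q^\top L^\top A_jLQ)\le\tau\operatorname{tr}(L^\top A_jL)=\tau\operatorname{tr}\big(w(B_j)B_j^{-1}\big).$$
The claim follows from $\tau/K=\theta$. ∎

**Theorem 2.** Assume that $\nu<\infty$ and let $\bar\nu:=\omega^5\nu/(1-\omega^4\theta)$. Then
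$$\frac1J\sum_{j=0}^{J-1}\mathbb E\,\Phi_j\le\frac{\bar\nu}c,\qquad\frac1J\sum_{j=0}^{J-1}\mathbb E\,\Delta_j\le\omega^2\bar\nu .$$

*Proof.* By Lemma 3 and $A_{j+1}\ge A_j/\gamma$, the ordered eigenvalues of $B_{j+1}$ are at most those of $\gamma^2A_j^{-1}S_j^{1/2}ZS_j^{1/2}$. This matrix is similar to $B_j^{1/2}(\gamma^2Z)B_j^{1/2}$. Since $\psi$ is increasing and $\gamma^{2p}=\omega^2$, Lemma 2 gives
$$\Psi_{j+1}\le\Psi_j-\Phi_j+\omega^2\operatorname{tr}\big(w(B_j)Z^p\big).$$
Treating separately the eigenvalues above and below $1/\omega$, Lemma 1 yields
$$\operatorname{tr}\big(w(B_j)B_j^{-1}\big)\le\omega\Phi_j+n\xi\le\omega\Phi_j+\varepsilon/c .$$
Apply Lemma 4 to a splitting that attains $\nu$. Then
$$\mathbb E_j\Psi_{j+1}\le\Psi_j-(1-\omega^4\theta)\Phi_j+\omega^3(\nu+\varepsilon)/c. \tag{14}$$
By (8), $S_0\le\theta\omega\sigma_0I\le A_0/\omega$. Lemma 1 then gives $\Psi_0\le np\xi\le J\varepsilon/c$. Take expectations in (14), sum over $j$, and use $\Psi_J\ge0$ and $\nu+2\varepsilon\le\omega^2\nu$. This proves the first bound.

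Replacing $M_{j+1}^s$ by the larger matrix $M_j^s$ does not decrease $\Lambda_{j+1}$. Concavity of $\log\det$ therefore gives
$$\Lambda_{j+1}-\Lambda_j\le\sum_s\operatorname{tr}\big(S_j^s(C_{j+1}^s-C_j^s)\big)=\frac1p\Big(\frac cm\sum_i\|\tilde x_i\|_{S_j}^2-\Delta_j\Big).$$
Young's inequality and $\gamma-1\le\varepsilon/p$ show that
$$c\|\tilde x_i\|_{S_j}^2\le\gamma c\|x_i\|_{S_j}^2+2(\gamma-1)\le\omega c\|x_i\|_{S_j}^2+\varepsilon .$$
Hence $p\,(\mathbb E_j\Lambda_{j+1}-\Lambda_j)\le\omega c\,\Phi_j+\varepsilon-\Delta_j$. Since $\Lambda_0=0\le\Lambda_J$, the average of $\mathbb E\Delta_j$ is at most $\omega\bar\nu+\varepsilon\le\omega^2\bar\nu$. ∎

### 2.5 The resulting preconditioner for $A$

The main theorem can now be stated.

**Theorem 3.** Let $A$ be any spd matrix, with the data of Definitions 1 and 3. Let $\mathcal S_*$ be the computed splitting and
$$H_*:=H\big(V^0(\mathcal S_*,\beta\tau)+W(\mathcal S_*)\big).$$

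(i) *Spectrum.* For every outcome of the random draws,
$$\lambda(H_*A)\in\big[((\mathcal N+1)\beta\tau)^{-1},\ \mathcal N+1\big].$$

(ii) *Coarse spaces.* The numbers of local and dense vectors satisfy
$$\mathbb E\,k(\mathcal S_*,\beta\tau)\le\alpha\nu,\qquad\mathbb E\,r(\mathcal S_*)\le\frac{\alpha\nu}c .$$

(iii) *Setup of $\mathcal S_*$.* Over all rounds, step 2 can be carried out by solving $O(\ell\log^2(2nc)\log(2\kappa))$ systems with the matrices $A_j^+$. Each is solved by conjugate gradients, with a two-level Schwarz preconditioner whose coarse vectors are supported in single subdomains. In expectation and on average over these systems, the coarse dimension is at most $\alpha\nu$, and the number of iterations in exact arithmetic is at most
$$\frac{\alpha\nu}c+O\big(\mathcal N\sqrt\tau\,\log(2n\mathcal Nc\kappa\tau)\big).$$

*Proof.* Part (i) is (5). For the rest it can be assumed that $\nu<\infty$.

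Let $r_j$ be the number of eigenvalues of $B_j$ above $\omega$. Let $k_j$ be the total number of eigenvalues below $\theta/K$ of the problems $S_j^sz=\lambda M_j^sz$. All eigenvalues of these problems lie in $(0,1/K]$. Moreover
$$\Delta_j=\sum_s\operatorname{tr}\big(I-KS_j^s(M_j^s)^{-1}\big)$$
is the sum of $1-K\lambda$ over all of them. Together with Lemma 1, this gives
$$k_j\le\frac{\Delta_j}{1-\theta},\qquad r_j\le\omega\Phi_j .$$
By Theorem 2 and (6),
$$\frac1J\sum_{j=0}^{J-1}\mathbb E\,k_j\le\frac{\alpha\nu}\omega,\qquad\frac1J\sum_{j=0}^{J-1}\mathbb E\,r_j\le\frac{\alpha\nu}{\omega c}. \tag{15}$$

(ii) Let $j=j_*$. Since $M^s\le M_j^s$ and $\omega^2/(\beta\tau)=\theta/K$, the min-max principle gives $k(\mathcal S_*,\beta\tau)\le k_j$. Since $j\ge J_0$, it holds that $A_j\le\omega A$. Every nonzero $y\in W(\mathcal S_*)$ therefore satisfies
$$\|y\|_{S_j}^2>\omega^2\|y\|_A^2\ge\omega\|y\|_{A_j}^2,$$
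so $r(\mathcal S_*)\le r_j$. By (7), each value of $j_*$ has probability at most $\omega/J$. The claim now follows from (15).

(iii) Write $\chi(b)=\sum_{l=0}^{p-2}\chi_lb^l$. Expanding $h$ shows that $\sum_l|\chi_l|\le3^p$. Horner's rule produces $x_i$ from $z=0$ through the $p-1$ solves
$$z\leftarrow(A_j^+)^{-1}(S_jz+\chi_lf_i),\qquad l=p-2,\dots,0 .$$
There are $Jm(p-1)$ solves in total, and (7) gives the stated count.

In the $A_j^+$-norm, $(A_j^+)^{-1}S_j$ is a contraction and $(A_j^+)^{-1}f_i$ has norm at most $|g_i|$. This norm dominates the $S_j$-norm. So an error of $\delta/p$ in each solve suffices for step 2, and the exact solution of each system has norm at most $3^p|g_i|+\delta$.

Let $t=K/\theta$, so that $1\le t\le\beta\tau$. Apply Subsection 2.2 to the matrix $A_j$ and the splitting $(S_j^s)$ with threshold $t$. Let $H_j$ be the preconditioner that uses the sparse coarse space only. This space has dimension at most $k_j$. By (4),
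$$\lambda_{\min}(H_jA_j^+)\ge\big((2\mathcal N+1)t\big)^{-1}.$$
On the other hand, $A_j\le(\mathcal N+1)H_j^{-1}$. The inequality $A_j^+\le3A_j$ holds on a subspace of codimension $r_j$, and $A_j^+\le2\kappa A_j$ holds everywhere by (8). Hence at most $r_j$ eigenvalues of $H_jA_j^+$ exceed $3(\mathcal N+1)$, and none exceeds $2\kappa(\mathcal N+1)$.

In the error bound for conjugate gradients, use the Chebyshev polynomial of the interval $[((2\mathcal N+1)t)^{-1},3(\mathcal N+1)]$, multiplied by $1-\lambda/\lambda'$ for each larger eigenvalue $\lambda'$. These factors lie in $[0,1]$ on the interval. The error is therefore reduced by a factor $\zeta\in(0,1)$ within $r_j+O(\mathcal N\sqrt\tau\log(2/\zeta))$ iterations.

Start from zero, and stop when the residual $e$ satisfies $(2\mathcal N+1)t\,\|e\|_{H_j}^2\le(\delta/p)^2$. The left-hand side bounds the squared error and overestimates it by a factor $O(\mathcal N^2\tau\kappa)$. Since $1/\delta=O(p\sqrt c)$, the test is passed with
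$$\log(2/\zeta)=O\big(\log(2n\mathcal Nc\kappa\tau)+\log(1+|g_i|)\big).$$
Finally $\mathbb E\log(1+|g_i|)\le\log(1+\sqrt n)$, and (15) bounds the averages of $k_j$ and $r_j$. ∎

**Corollary 1 (No dense coarse space).** Suppose that some splitting, known or not, satisfies (1), and that at threshold $\tau$ it selects $k$ vectors, at most $\ell$ of them in each subdomain. Let $\rho\in(0,1)$ and take $c=\alpha N\ell/\rho$. Then $V^0=V^0(\mathcal S_*,\beta\tau)$ satisfies
$$\mathbb E\dim V^0\le\alpha\max(1,k).$$
With probability at least $1-\rho$, the computed splitting itself satisfies (1), and $H(V^0)A$ has its spectrum in the interval of Theorem 3 (i).

*Proof.* Here $\nu\le\max(1,k)\le N\ell$. By Theorem 3 (ii), the probability that $r(\mathcal S_*)\ge1$ is at most $\alpha\nu/c\le\rho$. ∎

By example (c), the comparison extends to all local spaces of dimension at most $\ell$ that have the approximation property stated there.

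**Remark 1 (Comparison with [1]).** Suppose that [1] selects $k_+$ local vectors at threshold $\tau$, and that $\ell$ is at least $n_-$ plus the largest number selected in one subdomain. By example (b), $\nu\le\max(1,k_++3cn_-)$. With $c=1$, the expected total coarse dimension of $H_*$ is then at most $6\alpha\max(1,k_++n_-)$. This holds whether or not Neumann matrices exist. Section 3 shows that there is no bound in the other direction.

**Remark 2 (Remaining costs).** The matrix $C_j^s$ has rank at most $jm$, so $S_j^s$ differs from $M_j^s/K$ by a matrix of rank at most $jm$. Given a Cholesky factorization of $A^s+\sigma_jI$, it can be applied and sampled in this form, and the local eigenproblem reduces to one of order at most $jm$. Each round also factorizes one sparse coarse matrix.

If the defect is not zero, $W(\mathcal S_*)$ must be computed. It is spanned by the eigenvectors of $(A+S_*)^{-1}S_*$ with eigenvalue above $1/2$. This global eigenproblem is not counted in Theorem 3 (iii). It is not needed for the preconditioner $H(V^0)$ of Corollary 1.

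## 3 Analytical illustration

Consider nodes $0,\dots,N$ with $N\ge3$, each carrying $d$ unknowns. Subdomain $s$ consists of nodes $s-1$ and $s$. Let $X$ be the tridiagonal matrix assembled from
$$X^s=a_s\begin{pmatrix}3&-2\\-2&3\end{pmatrix},\qquad a_s=1\text{ for odd }s,\quad a_s=4\text{ for even }s .$$
It satisfies $I\le X\le25I$. Let $e_0$ be the coordinate vector of node $0$. Since $X$ is an irreducible M-matrix, $z:=X^{-1}e_0$ has positive entries. For a unit vector $u\in\mathbb R^d$ and $\eta\in[0,1)$, let
$$A:=X\otimes I_d-\frac\eta{z_0}\,e_0e_0^\top\otimes uu^\top .$$

A *local rule* of radius $\varrho$, an integer with $1\le\varrho<N$, selects spaces $V^s\subset\mathbb R^{2d}$ and uses the preconditioner $H(\sum_sR^{s\top}V^s)$. The space $V^s$ may depend on $s$, $N$, $d$, $\eta$ and the rows of $A$ at the nodes $i$ with $|i-s|\le\varrho$, and on nothing else.

**Theorem 4.** These matrices are spd, and the following holds.

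(i) Corollary 1 applies with $\tau=25$ and $\ell=2$, and gives $\mathbb E\dim V^0\le2\alpha N$ for all $d$, $u$ and $\eta$.

(ii) The dense coarse space of [1] has dimension $n_-\ge d\lfloor(N-1)/2\rfloor$.

(iii) Fix $\eta$ and a local rule. Either $\sum_s\dim V^s\ge d\lfloor(N-\varrho)/2\rfloor$ for every $u$, or for some $u$ the smallest eigenvalue of the preconditioned matrix is at most $C_N(1-\eta)$. The constant $C_N$ depends only on $N$.

*Proof.* (i) The spsd matrices
$$Y^s=2a_s\begin{pmatrix}z_s/z_{s-1}&-1\\-1&z_{s-1}/z_s\end{pmatrix}$$
assemble into $X-z_0^{-1}e_0e_0^\top$. Indeed, both matrices annihilate $z$ and have the same off-diagonal entries. Therefore the spsd matrices
$$T^s=X^s\otimes(I_d-\eta uu^\top)+Y^s\otimes\eta uu^\top$$
assemble into $A$, and $(1-\eta)I\le A\le25I$. For $y$ in $\mathbb R^2\otimes u^\perp$, which has codimension $2$,
$$\|y\|_{T^s}^2\ge|y|^2\ge\|y\|_{M^s}^2/25 .$$
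So at most two vectors are selected in each subdomain.

(ii) In [1], each entry of $A$ is divided equally among the subdomains that contain it. For even $s\le N-1$, the resulting local matrix is
$$\begin{pmatrix}15/2&-8\\-8&15/2\end{pmatrix}\otimes I_d,$$
which has $d$ negative eigenvalues. The matrix $A_-$ is assembled from the negative parts of all local matrices, and these $\lfloor(N-1)/2\rfloor$ subdomains are disjoint. The bound on its rank follows.

(iii) For $s>\varrho$, the space $V^s$ does not depend on $u$. If the first alternative fails, then $\dim V^i+\dim V^{i+1}<d$ for some $i$ with $\varrho<i<N$. Choose $u$ orthogonal to the restrictions of $V^i$ and $V^{i+1}$ to node $i$, and let $x=z\otimes u$. Then $\|x\|_A^2=(1-\eta)z_0$.

Take any decomposition of $x$ as in (3), and consider its component along $u$ at node $i$. The coarse vector contributes nothing, so $z_i\le|x^i|+|x^{i+1}|$. Since $A^s\ge I$ for $s\ge2$, the minimum in (3) is at least $z_i^2/2$. The smallest eigenvalue is therefore at most $2(1-\eta)z_0/z_i^2$, and one can take $C_N=2z_0/\min_iz_i^2$. ∎

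For large $N$, the dense space of [1] thus has dimension at least about $n/2$. A local rule of fixed radius that stays robust as $\eta\to1$ needs at least about as many vectors. The expected number for the new method is $O(N)$, independently of $d$. In particular, no local rule can provide the guarantee of Corollary 1.

## 4 Conclusion

A splitting for GenEO can be computed from the assembled matrix and rough spectral bounds. The resulting spectral bound has the same form as in [1], up to the factor $\beta$. In addition, the expected sizes of both coarse spaces are controlled by the best splitting that respects the limit $\ell$. When Neumann matrices exist and respect this limit, the dense space disappears with high probability.

Some limitations remain. The size bounds hold in expectation and for a fixed partition of unity. The constants in the setup were chosen to keep the proofs short, and they are large. No numerical experiments have been carried out, so it is not known how the iteration performs with smaller parameters or in floating point arithmetic.

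## References

1. N. Spillane. Toward a new fully algebraic preconditioner for symmetric positive definite problems. arXiv:2106.11574, 2021.
2. L. Gouarin and N. Spillane. Fully algebraic domain decomposition preconditioners with adaptive spectral bounds. *Electron. Trans. Numer. Anal.* 60:169–196, 2024.
3. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein and R. Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. *Numer. Math.* 126, 2014.
4. N. Spillane. GenEO spectral coarse spaces in SPD domain decomposition. arXiv:2104.00280.
5. H. Al Daas and L. Grigori. A class of efficient locally constructed preconditioners based on coarse spaces. *SIAM J. Matrix Anal. Appl.* 40, 2019.
6. H. Al Daas and P. Jolivet. A robust algebraic multilevel domain decomposition preconditioner for sparse symmetric positive definite matrices. *SIAM J. Sci. Comput.* 44:A2582–A2598, 2022.
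7. H. Al Daas, P. Jolivet and T. Rees. Efficient algebraic two-level Schwarz preconditioner for sparse matrices. arXiv:2201.02250.
8. A. Heinlein and K. Smetana. A fully algebraic and robust two-level Schwarz method based on optimal local approximation spaces. arXiv:2207.05559.
9. H. Al Daas, P. Jolivet, F. Nataf and P.-H. Tournier. A robust two-level Schwarz preconditioner for sparse matrices. arXiv:2401.03915.
10. B. S. Southworth, H. Al Daas, G. A. Wimmer and E. Threlfall. Algebraic multigrid with overlapping Schwarz smoothers and local spectral coarse grids for least squares problems. arXiv:2601.04112.
11. O. A. Krzysik, B. S. Southworth and G. A. Wimmer. A black-box, multilevel algebraic preconditioning framework for conforming finite elements. arXiv:2607.07485.
12. M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick and J. Ruge. Adaptive smoothed aggregation (αSA). *SIAM J. Sci. Comput.* 25, 2004.
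13. A. Brandt, J. Brannick, K. Kahl and I. Livshits. Bootstrap algebraic multigrid: status report, open problems, and outlook. arXiv:1406.1819.
14. M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proc. American Control Conference*, 2003.
15. M. Li, G. L. Miller and R. Peng. Iterative row sampling. *Proc. FOCS*, 2013.
16. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
17. Z. Allen-Zhu, Y. T. Lee and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. *Proc. SODA*, 2016.
18. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53:217–288, 2011.
19. A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.
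20. H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.* 19:167–170, 1990.
21. E. Carlen. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529, 2010.
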